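# The Price of Polynomial Kernels in On-line Prediction and Complexity Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss bound of Kernel Aggregating Algorithm Regression (KAAR) has been proposed as a criterion for choosing the degree of a polynomial kernel. This paper finds the exact rate at which the resulting estimate learns a function of smoothness $s$ on the unit ball of $\mathbb R^d$. The squared error after $T$ examples has order $T^{-2s/(2s+d+1)}$ if $s<d/2$. For $s>d/2$ the exponent is only $(2s+d)/(2s+3d+2)$. Selecting the ridge along with the degree removes the second regime, but selecting among other dot-product kernels brings no further gain. The obstacle also affects the algorithm itself: with the best power series kernel, the worst-case regret of KAAR against functions of smoothness $s$ has exact order $T^{(d+1)/(s+d+1)}$.

## 1 INTRODUCTION

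Paper [GKV04] extends the regression algorithm of [Vov01] to kernels. The loss of the resulting algorithm, KAAR, is bounded by the regularized loss of Ridge Regression plus the logarithm of a determinant. The Complexity Approximation Principle (CAP) of [VG99] turns such bounds into rules for model selection. Accordingly, [GKV04] ends with a recipe for the kernels $(1+x'z)^m$: add a description length of $m$ to the bound, minimize over $m$, and apply Ridge Regression of the chosen degree.

How fast does this recipe learn? For regression functions of smoothness $s$ in $d$ variables, the minimax squared error is $T^{-2s/(2s+d)}$ (see [Sto82]). In Subsect. 5.2 we determine the error of the recipe up to a constant factor. It is polynomially larger for all $s$ and $d$. For example, if $d=1$ and $s=2$, the minimax rate is $T^{-4/5}$, the recipe gives $T^{-5/9}(\ln T)^{-2/3}$, and letting CAP select the ridge as well gives $T^{-2/3}$.

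There are two causes. First, the log-determinant charges $m^{d+1}$ for a model with about $m^d$ parameters. Secondly, with a fixed ridge, the kernel resolves details of size $1/m$ away from the origin, but only details of size $(m\ln m)^{-1/2}$ near it. The second effect dominates when $s>d/2$.

The first effect is shared by all *power series kernels*, a class which includes every dot-product kernel with summable nonnegative coefficients. Subsect. 3.2 shows that such a kernel either has approximate rank $O(k^d)$ on the inner half of the ball or has a log-determinant of order at least $k^{d+1}$. In Subsect. 4.1 we use this dichotomy to find the smallest regret of KAAR over the whole class. Subsect. 4.2 shows that normalizing the kernel escapes the obstacle. In Subsect. 5.3 we extend the lower bound for CAP to lists of power series kernels of superpolynomial size.

Polynomial kernels of growing degree are studied in [ZJ06] and [LSXZ15]. The latter obtains almost optimal rates for suitably prescribed parameters. We know of no earlier rate for a degree chosen by the determinant. Apart from the description length, the criterion of [GKV04] is a Gaussian marginal likelihood. Related Bayesian procedures are nearly optimal for the bandwidth of a Gaussian kernel [VZ09], and can be suboptimal for the scale of a prior much rougher than the truth [SVZ13].

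In the on-line setting, the minimax regret exponent against functions of smoothness $s$ is $\max\{d/(2s+d),\,1-s/d\}$ [RS14], and KAAR with Sobolev kernels essentially attains it [ZGGR21]. Paper [JAT26] gives sharp orders of the log-determinant for classes of fixed kernels by splitting a kernel into a low-rank part and a small residual. We use a splitting of this kind too, but with constants that do not depend on the kernel, which is allowed to change with $T$.

## 2 PRELIMINARIES

### 2.1 Protocol

Let $X$ be the closed unit ball of $\mathbb R^d$. On trial $t=1,\dots,T$, a strategy sees a signal $x_t\in X$, outputs $\gamma_t\in\mathbb R$, and sees an outcome $y_t\in[-1,1]$. Other ranges of outcomes reduce to this one by scaling. The loss of the strategy is $\sum_t(y_t-\gamma_t)^2$. For a function $g$ we write $\mathrm{Loss}_g=\sum_t(y_t-g(x_t))^2$, and $[g]$ denotes $g$ clipped to $[-1,1]$.

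The letters $c,C$ and the signs $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on the fixed parameters of the problem. They never depend on $T$, the kernel, or the regression function. We always assume that $T$ exceeds such a constant.

### 2.2 Kernel methods

Let $\mathcal K(x,z)=\langle F(x),F(z)\rangle$, where $F:X\to l_2$ is continuous. A kernel predictor is a function $g=\langle\theta,F(\cdot)\rangle$, and $\|g\|_{\mathcal K}$ is the least norm of such a $\theta$. Using a ridge $a$ amounts to replacing $\mathcal K$ by $\mathcal K/a$, so we absorb the ridge into the kernel. With $\mathbf K=(\mathcal K(x_i,x_j))_{i,j\le T}$, put

$$R(\mathcal K)=\min_g\left(\mathrm{Loss}_g+\|g\|_{\mathcal K}^2\right)=y'(I+\mathbf K)^{-1}y,\qquad D(\mathcal K)=\ln\det(I+\mathbf K).$$

Ridge Regression outputs the minimizer $\hat g$. Comparison with $g=0$ gives $\|\hat g\|_{\mathcal K}^2\le R(\mathcal K)\le\sum_ty_t^2\le T$.

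Let $r_t$ be the prediction at $x_t$ of Ridge Regression trained on the first $t-1$ examples, and let

$$v_t(x)=F(x)'\Big(I+\sum_{i<t}F(x_i)F(x_i)'\Big)^{-1}F(x),\qquad v_t=v_t(x_t).$$

KAAR predicts $\gamma_t=r_t/(1+v_t)$, which is linear in the outcomes.

**Proposition 1 ([GKV04]).** *On every sequence, $\mathrm{Loss}_{KAAR}\le R(\mathcal K)+D(\mathcal K)$.*

**Proposition 2 ([ZK13]).** *On every sequence,*

$$R(\mathcal K)=\sum_t\frac{(y_t-r_t)^2}{1+v_t},\qquad D(\mathcal K)=\sum_t\ln(1+v_t).$$

The function $v_t(\cdot)$ is continuous, and $v_t(x)<1/j$ if $x$ has occurred $j\ge1$ times before trial $t$. If $x_{t+1}=x_t$, a rank-one update gives

$$v_{t+1}=\frac{v_t}{1+v_t},\qquad \gamma_{t+1}=\frac{r_t+v_ty_t}{1+2v_t}.\tag{1}$$

### 2.3 Smooth predictors

Fix $s,L>0$ and let $\ell=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions $f:\mathbb R^d\to[-1,1]$ whose derivatives of order at most $\ell$ are bounded by $L$ and which satisfy $|\partial^\alpha f(x)-\partial^\alpha f(z)|\le L|x-z|^{s-\ell}$ for $|\alpha|=\ell$.

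Our lower bounds use the usual sums of bumps. Fix a cube $U_0\subset\{1/4<|x|<1/2\}$. The cubes $U_j=2^{-j}U_0$ are disjoint. Fix also a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$.

Divide a cube $U$ into $M$ cells $b_i+[0,h]^d$ with $h\le1$, and call $b_i+[h/4,3h/4]^d$ the *core* of a cell. For $w\in[-1,1]^M$ put

$$f_w(x)=\varepsilon\sum_{i=1}^M w_i\,\psi\big((x-b_i)/h\big),\qquad \varepsilon=c_0h^s.$$

If the constant $c_0\le1$ is small enough, then $f_w\in\mathcal F$, and the same holds for finite sums of such functions built on disjoint cubes. We are free to decrease $c_0$.

**Lemma 1.** *Let $V$ be a linear space of measurable functions on $U$ with $\dim V\le M/100$, and let $\operatorname{vol}B\le2^{-d}\operatorname{vol}(U)/16$. Then all $\sigma\in\{-1,1\}^M$, except for a fraction at most $2e^{-M/16}$, have the following property: every $g$ that is within $\varepsilon/4$ of some element of $V$ throughout $U\setminus B$ satisfies*

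$$\int_U([g]-f_\sigma)^2\,dx\ge2^{-d-5}\varepsilon^2\operatorname{vol}U.$$

We call such a $\sigma$ *hard* for $(V,B)$. The proof is a standard counting argument, given in Appendix A.

## 3 POWER SERIES KERNELS

**Definition 1.** A *power series kernel* is a finite or uniformly convergent sum $\mathcal K(x,z)=\sum_ip_i(x)p_i(z)$ on $X^2$, where every $p_i$ is a homogeneous polynomial.

Examples are the kernels $\sum_jb_j(x'z)^j$ with $b_j\ge0$ and $\sum_jb_j<\infty$, the kernels $(b+x'\Sigma z)^m$ with $b\ge0$ and $\Sigma$ positive semidefinite, and the kernels $\prod_i(1+x_iz_i)^m$. The class is closed under changes of the ridge.

### 3.1 Polynomial kernels

Write $\mathcal K_m(x,z)=(1+x'z)^m$ and $\|\cdot\|_m=\|\cdot\|_{\mathcal K_m}$. This kernel has rank at most $(m+1)^d$ and is bounded by $2^m$, so

$$D(\mathcal K_m/a)\le(m+1)^d\ln(1+2^mT/a).\tag{2}$$

The next lemma describes how the resolution of $\mathcal K_m$ depends on the position and on the norm one can afford. It is proved in Appendix B.

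**Lemma 2.** *For every $f\in\mathcal F$ and $1\le u\le m$ there is a polynomial $g$ of degree at most $m$ such that $\|g\|_m^2\le Ce^u$ and*

$$|f(x)-g(x)|\le C\left(m|x|+\sqrt{mu}\right)^{-s}\qquad\text{for all }x\in X.$$

### 3.2 Thin and thick kernels

For a finite $Z\subset X$, let $\delta_Z(x)$ be the squared distance from $F(x)$ to the span of $F(Z)$. Note that $v_t(x)\ge\delta_{\{x_1,\dots,x_{t-1}\}}(x)$.

**Definition 2.** Let $k$ be a positive integer. A kernel is *$k$-thin* if, for some $Z$ with $|Z|\le k^d$, the set $\{x\in X:\delta_Z(x)>2^k\}$ has volume at most $\operatorname{vol}(U_0)/16$. Otherwise it is *$k$-thick*.

**Lemma 3.** *If a power series kernel $\mathcal K$ is $k$-thin, there are a linear space $V$ of functions with $\dim V\le2k^d$ and a set $B$ with $\operatorname{vol}B\le2^{-d}\operatorname{vol}(U_0)/16$ such that every kernel predictor $g$ is within $2^{-k/2}\|g\|_{\mathcal K}$ of some element of $V$ throughout $U_0\setminus B$.*

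*Proof.* Take $F=(p_i)_i$ and $g=\langle\theta,F\rangle$ with $|\theta|=\|g\|_{\mathcal K}$. By homogeneity,

$$g(x/2)=\sum_i2^{-\deg p_i}\theta_ip_i(x)=q(x)+\langle\tilde\theta,F(x)\rangle,$$

where $q$ is a polynomial of degree less than $k$ and $|\tilde\theta|\le2^{-k}|\theta|$. Let $Z$ be as in Definition 2 and let $\Pi$ project onto the span of $F(Z)$. The functions $q+\langle\tilde\theta,\Pi F\rangle$ lie in a fixed space of dimension at most $2k^d$. Wherever $\delta_Z(x)\le2^k$, we have

$$|\langle\tilde\theta,(I-\Pi)F(x)\rangle|\le2^{-k/2}|\theta|.$$

It remains to rescale $x$ and take $B=\{x/2:\delta_Z(x)>2^k\}$. □

**Lemma 4.** *Let $\mathcal K$ be $k$-thick and let $N=k^d$. Suppose that the signals are independent and have a density bounded below on $X$. If $N\le cT$, then with probability at least $1-e^{-cT}$ the product of the $N$ largest eigenvalues of $\mathbf K$ is at least $2^{kN}$.*

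*Proof.* Start from $Z=\emptyset$ and scan the signals, adding $x_t$ to $Z$ whenever $\delta_Z(x_t)>2^k$, until $|Z|=N$. Each step succeeds with conditional probability at least some constant $\pi_0>0$. If $N\le\pi_0T/2$, the scan is completed with probability at least $1-e^{-\pi_0T/8}$. The Gram determinant of the selected points is the product of the successive values of $\delta_Z$, so it exceeds $2^{kN}$. Cauchy interlacing finishes the proof. □

## 4 ON-LINE PREDICTION

### 4.1 The regret of KAAR

Let $\mathrm{Reg}_T(\mathcal K)$ be the supremum of $\mathrm{Loss}_{KAAR}-\mathrm{Loss}_f$ over all $f\in\mathcal F$ and all sequences of length $T$. Let $\mathrm{Reg}^\circ_T(\mathcal K)$ be the supremum of

$$\mathbf E(\mathrm{Loss}_{KAAR}-\mathrm{Loss}_f)=\sum_t\mathbf E(\gamma_t-f(x_t))^2$$

over $f\in\mathcal F$, fixed signals, and independent outcomes with $\mathbf Ey_t=f(x_t)$. Clearly $\mathrm{Reg}^\circ_T\le\mathrm{Reg}_T$.

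**Theorem 1.** *With the infima taken over all power series kernels,*

$$\inf_{\mathcal K}\mathrm{Reg}_T(\mathcal K)\asymp T^{\frac{d+1}{s+d+1}},\qquad \inf_{\mathcal K}\mathrm{Reg}^\circ_T(\mathcal K)\asymp T^{\frac{d+1}{2s+d+1}}.$$

*Both orders are attained by kernels $\mathcal K_m$ with ridge $e^{-m}$.*

*Proof.* Let $q=s$ for the first claim and $q=2s$ for the second. Put $k=\lceil T^{1/(q+d+1)}\rceil$, so that the claimed order is $k^{d+1}\asymp Tk^{-q}$.

For the upper bound, use Lemma 2 with $u=m=k$. It gives $g$ with bounded norm for the kernel $e^k\mathcal K_k$ and with $|f-g|\lesssim k^{-s}$. Hence $\mathrm{Loss}_g-\mathrm{Loss}_f\lesssim Tk^{-s}$ always, and the expectation of this difference is $O(Tk^{-2s})$ in the second setting. Proposition 1 and (2) give the result.

For the lower bound, fix a power series kernel. There are two cases.

*The kernel is $k$-thick.* Present any signal $z_0$ first. From then on $v_t(z_0)<1$. As long as $v_t(\cdot)$ is at least $1$ somewhere, it equals $1$ somewhere, because $X$ is connected. Present such a point twice in a row, and repeat. By (1) and Proposition 2, each pair adds $\ln3$ to the log-determinant.

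Suppose that this process, run without a time limit, stops after $P$ pairs. Thickness gives points $z_1,\dots,z_N$, where $N=k^d$, with $\delta_{\{z_0,\dots,z_{i-1}\}}(z_i)>2^k$. Append them to the sequence. Since $v_t(\cdot)<1$ everywhere by now, the log-determinant of the extended sequence is at most

$$\ln(1+\mathcal K(z_0,z_0))+P\ln3+N\ln2.$$

The determinant does not depend on the order of the signals. Putting $z_0,\dots,z_N$ first shows that its logarithm is at least $\ln(1+\mathcal K(z_0,z_0))+kN\ln2$. Therefore $P\ln3\ge(k-1)k^d\ln2$.

Since $k^{d+1}\le T$, the first $T$ trials contain $\gtrsim k^{d+1}$ pairs, whether or not the process stops. Fill any remaining trials with arbitrary signals. Let $f=0$ and let the outcomes be independent random signs. By (1), the second prediction in a pair is $(r_t+y_t)/3$, whose expected square is at least $1/9$. Thus $\mathrm{Reg}_T\ge\mathrm{Reg}_T^\circ\gtrsim k^{d+1}$.

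*The kernel is $k$-thin.* Take $V$ and $B$ from Lemma 3 and divide $U_0$ into $(8k)^d$ cells. At least half of the cores contain a point outside $B$. Choosing one in each gives $z_1,\dots,z_M$ with $4k^d\le M\le(8k)^d$. Let $w$ be a vertex of the polytope

$$\Big\{w\in[-1,1]^M:\ \sum_iw_ih(z_i)=0\text{ for all }h\in V\Big\}.$$

At least $M-\dim V$ of its coordinates are $\pm1$, so $|w|^2\ge M/2$. Present $z_1,\dots,z_M$ cyclically, with outcome $w_i$ at $z_i$. Then $\sum_ty_t^2\ge T/4$.

Let $R_j$ be the value of $R$ after $j$ full rounds. Over these rounds Lemma 3 gives $|\sum_ty_tg(x_t)|\le T2^{-k/2}\|g\|_{\mathcal K}$ for every $g$. Consequently,

$$j|w|^2-T^22^{-k}\le R_j\le j|w|^2,$$

and $R_j-R_{j-1}\ge|w|^2-1/T$. From $y_t-\gamma_t=(y_t-r_t+v_ty_t)/(1+v_t)$ and $2(y_t-r_t)y_t\ge-(y_t-r_t)^2-y_t^2$ we get

$$(y_t-\gamma_t)^2\ge(1-2v_t)\frac{(y_t-r_t)^2}{1+v_t}-v_ty_t^2.$$

In round $j\ge3$ we have $v_t\le1/(j-1)$. By Proposition 2, the loss in that round is at least $|w|^2-3M/(j-1)-1/T$. Summing over the full rounds yields

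$$\mathrm{Loss}_{KAAR}\ge\sum_ty_t^2-CM\ln T.\tag{3}$$

Take $f=f_w$, with zero weights on the unused cells. Then $f(z_i)=\varepsilon w_i$ with $\varepsilon\asymp k^{-s}$, and $\mathrm{Loss}_f=(1-\varepsilon)^2\sum_ty_t^2$. For $q=s$, inequality (3) gives

$$\mathrm{Reg}_T\ge\varepsilon T/4-CM\ln T\gtrsim k^{d+1}.$$

For $q=2s$, multiply all outcomes by $\varepsilon$. Now $y_t=f(x_t)$, and by linearity

$$\mathrm{Reg}_T^\circ\ge\varepsilon^2(T/4-CM\ln T)\gtrsim k^{d+1}.\qquad\square$$

### 4.2 Comparison with normalized kernels

The kernel $\overline{\mathcal K}_m(x,z)=\mathcal K_m(x,z)/\sqrt{\mathcal K_m(x,x)\mathcal K_m(z,z)}$ falls outside Definition 1, and it avoids the extra dimension.

**Proposition 3.** *For even $m\asymp T^{2/(2s+d)}$, we have*

$$\mathrm{Reg}^\circ_T(\overline{\mathcal K}_m)\lesssim T^{d/(2s+d)}(\ln T)^{d/2+1}.$$

*Proof.* We have $\overline{\mathcal K}_m(x,z)=(\omega(x)'\omega(z))^m$, where $\omega(x)=(1,x)/\sqrt{1+|x|^2}$ lies on the sphere $S^d$. By the Gegenbauer expansion of $t^m$, this kernel on $S^d$ acts on spherical harmonics of even degree $i\le m$ with eigenvalues $\nu_i$ satisfying

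$$\nu_0\asymp m^{-d/2},\qquad \nu_{i+2}/\nu_i=(m-i)/(m+i+d+1).$$

Its other eigenvalues vanish. Hence $\nu_i\gtrsim m^{-d/2}$ for even $i\le\sqrt m$, and $\nu_i\le e^{-i(i-2)/(4m)}$.

After a smooth cutoff, $f$ becomes an even function of smoothness $s$ on $S^d$. Jackson's theorem [Rag71] approximates it uniformly within $Cm^{-s/2}$ by an even spherical polynomial of degree at most $\sqrt m$. The squared kernel norm of this polynomial is $O(m^{d/2})$.

The harmonics of degree above $C\sqrt{m\ln T}$ contribute at most $1$ to the trace of $\mathbf K$, and the others span a space of dimension $O((m\ln T)^{d/2})$. Thus $D(\overline{\mathcal K}_m)\lesssim(m\ln T)^{d/2}\ln T$, and Proposition 1 completes the proof. □

## 5 COMPLEXITY APPROXIMATION

### 5.1 The batch setting

From now on the pairs $(x_t,y_t)$ are independent and identically distributed. The signals have a fixed density on $X$, bounded between two positive constants, and $\mathbf E(y_t\mid x_t)=f(x_t)$ for some $f\in\mathcal F$. Let $\|\cdot\|$ be the $L^2$ norm for the distribution of signals. The excess loss of $[g]$ on a future example is $\|[g]-f\|^2$.

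The following standard bound is Theorem 11.4 of [GKKW02] combined with the covering estimates of Theorems 9.4 and 9.5 there.

**Proposition 4 ([GKKW02]).** *Let $V\ne\{0\}$ be a finite-dimensional linear space of measurable functions. With probability at least $1-T^{-3}$, all $g\in V$ satisfy*

$$T\|[g]-f\|^2\le2(\mathrm{Loss}_{[g]}-\mathrm{Loss}_f)+C\dim V\ln T.$$

The variable $\sum_ty_t^2-\mathrm{Loss}_f$ has mean $T\|f\|^2$ and variance at most $9T\|f\|^2$. By Chebyshev's inequality, with probability at least $3/4$,

$$\sum_ty_t^2-\mathrm{Loss}_f\le2T\|f\|^2+9.\tag{4}$$

### 5.2 Choosing the degree

Fix $a_0>0$ and consider the criterion

$$Q(m,a)=R(\mathcal K_m/a)+D(\mathcal K_m/a)+\mathrm{pen}(m,a).$$

*CAP with a fixed ridge* minimizes it over $m\ge1$ with $a=a_0$. *CAP with a selected ridge* also minimizes over $a=a_0e^{-j}$, $j=0,1,\dots$. We allow any penalty with $0\le\mathrm{pen}(m,a_0e^{-j})\le C(m+j)$, which covers the logarithmic description length used in [GKV04].

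Let $\hat m$ be the selected degree and $\hat g$ the output of Ridge Regression with the selected parameters. The recipe in [GKV04] can also be read with the unregularized loss of Ridge Regression in place of $R$. The next theorem and its proof hold for both readings, and also when $D$ is multiplied by any positive constant.

**Theorem 2.** *For CAP with a fixed ridge, the supremum of $\mathbf E\|[\hat g]-f\|^2$ over the distributions of Subsect. 5.1 has exact order*

$$\begin{cases}
T^{-\frac{2s}{2s+d+1}}, & s<d/2,\\[2pt]
T^{-\frac{d}{2d+1}}(\ln T)^{\frac{d+1}{2d+1}}, & s=d/2,\\[2pt]
T^{-\frac{2s+d}{2s+3d+2}}(\ln T)^{-\frac{(2s-d)(d+1)}{2s+3d+2}}, & s>d/2.
\end{cases}$$

*For CAP with a selected ridge, the exact order is $T^{-2s/(2s+d+1)}$ for all $s>0$. In each case there is $f\in\mathcal F$, depending on $T$, for which the lower bound holds under every distribution of the noise.*

We first need a converse to (2).

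**Lemma 5.** *With probability at least $1-T^{-2}$, for all $m\ge1$ and $a\le a_0$,*

$$D(\mathcal K_m/a)\ge c\min(m,T^{1/d})^{d+1}-C.$$

*Proof.* Suppose that $\mathcal K_m/a_0$ is $k$-thin, and take $V$ and $B$ from Lemma 3. Divide $U_0$ into $(200k)^d$ cells and choose $\sigma$ hard for $(V,B)$. Here $\varepsilon\asymp k^{-s}$. Lemma 2 with $u=1$ gives $g$ of bounded norm with $|g-f_\sigma|\lesssim m^{-s}$ on $U_0$. If $k$ exceeds a constant, $g$ is within $\varepsilon/4$ of an element of $V$ on $U_0\setminus B$. Lemma 1 then forces $m^{-2s}\gtrsim k^{-2s}$.

So there is an integer $C_1$ such that $\mathcal K_{C_1k}/a_0$ is $k$-thick for all large $k$. By Lemma 4 and the union bound, with the required probability we have $D(\mathcal K_{C_1k}/a_0)\ge k^{d+1}\ln2$ for all such $k\le(cT)^{1/d}$. Finally, $\mathcal K_{m+1}-\mathcal K_m=(x'z)\mathcal K_m$ is a kernel, so $D(\mathcal K_m/a)$ is nondecreasing in both $m$ and $1/a$. □

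*Proof of Theorem 2.* For a selected ridge put $\Delta(m)=m^{-2s}$. For a fixed ridge put

$$\Delta(m)=\int_X\big(m|x|+\sqrt{m\ln m}\big)^{-2s}dx\asymp
\begin{cases}
m^{-2s}, & s<d/2,\\
m^{-d}\ln m, & s=d/2,\\
m^{-s-d/2}(\ln m)^{d/2-s}, & s>d/2.
\end{cases}$$

Choose an integer $m_T$ with $T\Delta(m_T)\asymp m_T^{d+1}$. It grows at least as a power of $T$, and in every case the claimed rate is of order $\Delta(m_T)$.

Let $\mathcal E$ be the event that the conclusion of Lemma 5 holds and that Proposition 4 holds for the polynomials of degree at most $m$, for each $m\le T^{1/d}$. Its probability is at least $1-2T^{-2}$. By (2), the minimum of the criterion satisfies

$$Q_{\min}\le Q(1,a_0)\le\sum_ty_t^2+C\ln T.\tag{5}$$

Lemma 5 therefore gives $\hat m\le T^{1/d}$ on $\mathcal E$, and then

$$\mathrm{Loss}_{[\hat g]}\le\mathrm{Loss}_{\hat g}\le Q_{\min}-c\hat m^{d+1}+C.$$

Insert this into Proposition 4 and use $Cm^d\ln T\le cm^{d+1}+C'(\ln T)^{d+1}$. On $\mathcal E$ we obtain

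$$T\|[\hat g]-f\|^2+c\hat m^{d+1}\le2(Q_{\min}-\mathrm{Loss}_f)+C(\ln T)^{d+1}.\tag{6}$$

*Upper bound.* Take $g$ from Lemma 2 with $m=m_T$. For a fixed ridge use $u=\ln m_T$ and $a=a_0$. For a selected ridge use $u=m_T$ and $a=a_0e^{-m_T}$. In both cases $a\|g\|_{m_T}^2\lesssim m_T$, so (2) gives

$$Q_{\min}\le\mathrm{Loss}_g+Cm_T^{d+1}.$$

Moreover, $\mathbf E(\mathrm{Loss}_g-\mathrm{Loss}_f)=T\|g-f\|^2\lesssim T\Delta(m_T)$. Now take expectations in (6). Since $g$ and $[\hat g]$ are bounded on $X$, the complement of $\mathcal E$ contributes $O(1/T)$.

*Lower bound.* For a selected ridge let $J=\{0\}$. For a fixed ridge let $J=\{j\ge0:4^{-j}m_T\ge\ln T\}$. For $j\in J$ put

$$k_j=\lceil(s+21)4^{-j}m_T\rceil$$

and let $V_j$ be the space of polynomials of degree less than $k_j$. Divide $U_j$ into $(100k_j)^d$ cells and choose signs hard for $(V_j,\emptyset)$. Let $f$ be the sum of the corresponding bump functions. Their amplitudes are $\varepsilon_j\asymp c_0(2^j/m_T)^s$, so

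$$\|f\|^2\asymp\sum_{j\in J}\varepsilon_j^2\operatorname{vol}U_j\asymp c_0^2m_T^{-2s}\sum_{j\in J}2^{j(2s-d)}\asymp c_0^2\Delta(m_T).\tag{7}$$

With probability at least $1/2$, both $\mathcal E$ and (4) hold. Then (5), (6) and (7) give

$$\hat m^{d+1}\le Cc_0^2m_T^{d+1}+C(\ln T)^{d+1}.$$

For small enough $c_0$ this implies $\hat m\le m_T$.

In that case $\hat g\in V_0$. If the ridge is fixed, we also have $\|\hat g\|_{\hat m}^2\le T/a_0$. For $x\in U_j$ and $i\ge k_j$,

$$\binom{\hat m}{i}|x|^{2i}\le(e\,4^{-j}m_T/i)^i\le e^{-2i}.$$

By the Cauchy–Schwarz inequality, the terms of $\hat g$ of degree at least $k_j$ therefore have a sum bounded on $U_j$ by

$$\sqrt{2T/a_0}\,e^{-k_j}\le\sqrt{2T/a_0}\,T^{-s-21}\le\varepsilon_j/4.$$

So for both versions of CAP, Lemma 1 applies to $\hat g$ on every $U_j$ with $j\in J$. Summing over $j$ and using (7) gives $\|[\hat g]-f\|^2\gtrsim\Delta(m_T)$. □

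With a selected ridge, the list of candidates does contain a nearly optimal estimate. For $m\asymp(T/\ln T)^{1/(2s+d)}$ and $a=a_0e^{-m}$, Lemma 2 and Proposition 4 bound the expected error by $C(\ln T/T)^{2s/(2s+d)}$. The polynomial loss comes from the criterion.

### 5.3 Other families of kernels

The rate for a selected ridge cannot be improved by tuning further parameters of a power series kernel.

**Theorem 3.** *Let $\tau=T^{d/(2s+d+1)}$. Take any list of at most $e^\tau$ power series kernels with nonnegative penalties. The list may depend on $T$ but not on the data. Suppose that some member satisfies $D+\mathrm{pen}\le\tau$ on every sample. Let $\hat g$ be the output of Ridge Regression for a member minimizing $R+D+\mathrm{pen}$. Then there is $f\in\mathcal F$ such that, under every distribution of the noise,*

$$\|[\hat g]-f\|^2\ge cT^{-2s/(2s+d+1)}$$

*with probability at least $1/2$.*

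The assumption about one member holds, for example, if the list includes $\mathcal K_1$ with a bounded penalty. It excludes lists that force a good degree in advance. The proof uses the Hellinger affinity in the manner of [BC91].

*Proof.* Let $k=\lceil T^{1/(2s+d+1)}\rceil$ and $N=k^d\ge\tau$. Divide $U_0$ into $M=(200k)^d$ cells. Since $2e^{N-M/16}<1$, some $\sigma$ is hard for the pairs $(V,B)$ of all $k$-thin members at once. Let $f=f_\sigma$, so that $\varepsilon\asymp c_0k^{-s}$.

If a thin member is selected, then $2^{-k/2}\|\hat g\|_{\mathcal K}\le2^{-k/2}\sqrt T\le\varepsilon/4$. Lemmas 3 and 1 then give the required error. It remains to rule out the thick members.

With probability at least $1-e^{N-cT}$, the conclusion of Lemma 4 holds for all of them. Condition on such signals, fix a thick member, and let $\lambda_i$ be the eigenvalues of its matrix $\mathbf K$. We claim that

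$$\mathbf E\,e^{(\mathrm{Loss}_f-R-D)/4}\le\prod_i\frac{(1+\lambda_i)^{1/4}}{(1+\lambda_i/2)^{1/2}}\le2^{N/2-kN/4}.\tag{8}$$

Put $\xi_t=y_t-f(x_t)$. Hoeffding's lemma gives $\mathbf Ee^{b'\xi}\le e^{|b|^2/2}$ for every $b$. The difference $\mathrm{Loss}_f-R$ is $\xi'H\xi$ plus an affine function of $\xi$, where $H=\mathbf K(I+\mathbf K)^{-1}$ is positive semidefinite. For a standard Gaussian vector $\zeta$ we have

$$e^{\xi'H\xi/4}=\mathbf E_\zeta\,e^{\zeta'H^{1/2}\xi/\sqrt2}.$$

Hence the left side of (8) can only increase if $\xi$ is replaced by a standard Gaussian vector. It then becomes the Hellinger affinity of $\mathcal N((f(x_t))_t,I)$ and $\mathcal N(0,I+\mathbf K)$, which is at most the displayed product. Each factor is at most $\min(1,\sqrt2\,\lambda_i^{-1/4})$, and (8) follows.

Since $\ln2>1/2$, Markov's inequality and the union bound show that, with probability tending to $1$, all thick members satisfy

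$$R+D>\mathrm{Loss}_f+kN/2.$$

On the event (4), the distinguished member has criterion at most $\mathrm{Loss}_f+2T\varepsilon^2+9+N$. For small $c_0$ this is less than $\mathrm{Loss}_f+kN/2$. Thus a thin member is selected with probability at least $1/2$. □

# References

[Bar61] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

[BC91] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[GKV04] A. Gammerman, Y. Kalnishkan, and V. Vovk. On-line prediction with kernels and the Complexity Approximation Principle. In *Proceedings of UAI*, 2004. arXiv:1207.4113.

[JAT26] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

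[LSXZ15] S. Lin, X. Sun, Z. Xu, and J. Zeng. Model selection of polynomial kernel regression. arXiv:1503.02143, 2015.

[Rag71] D. L. Ragozin. Constructive polynomial approximation on spheres and projective spaces. *Transactions of the American Mathematical Society*, 162:157–170, 1971.

[RS14] A. Rakhlin and K. Sridharan. Online non-parametric regression. In *Proceedings of COLT*, 2014.

[Sto82] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

[SVZ13] B. Szabó, A. W. van der Vaart, and J. H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics*, 7:991–1018, 2013.

[VG99] V. Vovk and A. Gammerman. Complexity approximation principle. *The Computer Journal*, 42:318–322, 1999.

[Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.

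[VZ09] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37:2655–2675, 2009.

[ZGGR21] O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz, and A. Rudi. Online nonparametric regression with Sobolev kernels. arXiv:2102.03594, 2021.

[ZJ06] D.-X. Zhou and K. Jetter. Approximation with polynomial kernels and SVM classifiers. *Advances in Computational Mathematics*, 25:323–344, 2006.

[ZK13] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473:157–178, 2013.

## Appendix A: Proof of Lemma 1

Call $\sigma$ *exceptional* if there is $g^\circ\in V$ such that the set where $f_\sigma g^\circ\le0$ occupies at most $1/8$ of the total volume of the cores.

Suppose that $\sigma$ is not exceptional and that $|g-g^\circ|\le\varepsilon/4$ on $U\setminus B$ for some $g^\circ\in V$. The cores have total volume $2^{-d}\operatorname{vol}U$, and $B$ occupies at most $1/16$ of it. So $|[g]-f_\sigma|\ge3\varepsilon/4$ on at least $1/16$ of that volume, which gives the required inequality.

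To count the exceptional vectors, draw a uniform point $z_i$ from each core. By Markov's inequality, an exceptional $\sigma$ is, with probability at least $1/2$, within Hamming distance $M/4$ of a pattern $(\operatorname{sign}g^\circ(z_i))_i$ with $g^\circ\in V$. Here $\operatorname{sign}0=1$.

The sets $\{g^\circ\ge0\}$ have VC dimension at most $\dim V$. By Sauer's lemma there are at most $(100e)^{M/100}\le e^{M/16}$ patterns. By Hoeffding's inequality, each Hamming ball of radius $M/4$ contains a fraction at most $e^{-M/8}$ of all vectors. Averaging over the $z_i$ bounds the fraction of exceptional vectors by $2e^{-M/16}$. □

## Appendix B: Proof of Lemma 2

For an entire function $G=\sum_\alpha G_\alpha z^\alpha$ and $\beta>0$, the Fock norm (see [Bar61]) is given by

$$\|G\|_{(\beta)}^2=(\beta/\pi)^d\int_{\mathbb C^d}|G(z)|^2e^{-\beta|z|^2}dz=\sum_\alpha\alpha!\,\beta^{-|\alpha|}|G_\alpha|^2.$$

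Take $\beta=m/e^4$. We construct $G$, real on $\mathbb R^d$, such that

$$\|G\|_{(\beta)}\le Ce^{u/2},\qquad |G(x)-f(x)|\le C\big(m|x|+\sqrt{mu}\big)^{-s}\ \text{ on }X.\tag{9}$$

This suffices. Indeed, let $g$ be the Taylor polynomial of $G$ of degree $m$. The multinomial formula and the bound $m!/(m-i)!\ge(m/e)^i$ give

$$\|g\|_m^2=\sum_{|\alpha|\le m}\frac{\alpha!\,(m-|\alpha|)!}{m!}G_\alpha^2\le\|G\|_{(\beta)}^2.$$

On $X$, the Cauchy–Schwarz inequality gives

$$|G-g|\le\|G\|_{(\beta)}\Big(\sum_{i>m}\beta^i/i!\Big)^{1/2}\le Ce^{u/2-3m/2}\le Ce^{-m},$$

which is absorbed by the error in (9).

*Decomposition.* Let $P$ be the Taylor polynomial of $f$ of order $\ell$ at the origin. Then $\|P\|_{(\beta)}\le C$, and $|\partial^\alpha(f-P)(x)|\le C|x|^{s-|\alpha|}$ for $|\alpha|\le\ell$.

Put $\rho_j=2^j\sqrt{u/\beta}$ for $j=0,1,\dots$, stopping at the first $\rho_j\ge1$. All these radii are at most $e^2$. Fix a smooth $\chi$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $\chi_0=\chi$ and $\chi_j(x)=\chi(x)-\chi(2x)$ for $j\ge1$. On $X$ we have

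$$f(x)=P(x)+\sum_j\rho_j^sh_j(x/\rho_j),\qquad h_j(x)=\rho_j^{-s}(f-P)(\rho_jx)\,\chi_j(x).$$

The functions $h_j$ have uniformly bounded Hölder norms of order $s$ and vanish for $|x|\ge2$. For $j\ge1$ they also vanish for $|x|\le1/2$.

*Smoothing.* Fix $\varphi$ whose Fourier transform is smooth, real, even, supported in the unit ball, and equal to $1$ near the origin. Then $\varphi$ is a Schwartz function with integral $1$ and all other moments zero. It is also entire, with $|\varphi(x+iy)|\le Ce^{|y|}$. For $b\ge1$ put

$$\kappa_b(z)=(b/10)^d\,\varphi(bz/10)\,e^{-b(z_1^2+\dots+z_d^2)/4}.$$

Let $b_j=\beta\rho_j^2=4^ju$ and $H_j=h_j*\kappa_{b_j}$, and define

$$G(z)=P(z)+\sum_j\rho_j^sH_j(z/\rho_j).$$

*The norm.* For real $\xi$ and $z=x+iy$,

$$|\kappa_b(z-\xi)|^2e^{-b|z|^2}\le Cb^{2d}\exp\Big(b\big(\tfrac15|y|-\tfrac12|y|^2-\tfrac12|x-\xi|^2-|x|^2\big)\Big).$$

We have $\frac15|y|\le\frac14|y|^2+\frac1{25}$ and $\frac12|x-\xi|^2+|x|^2=\frac32|x-\xi/3|^2+\frac13|\xi|^2$. Integration therefore gives

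$$\|\kappa_b(\cdot-\xi)\|_{(b)}\le Cb^d\exp\big(b/50-b|\xi|^2/6\big).$$

By Minkowski's inequality, $\|H_0\|_{(b_0)}\le Cu^de^{u/50}$. For $j\ge1$ only $|\xi|\ge1/2$ contributes, so $\|H_j\|_{(b_j)}\le Cb_j^de^{-b_j/50}$. Since $\|H_j(\cdot/\rho_j)\|_{(\beta)}=\|H_j\|_{(b_j)}$, summing proves the first part of (9).

*The error.* Drop the index $j$. For real $x$,

$$H(x)=\int h(x-10w/b)\,\varphi(w)\,e^{-25|w|^2/b}\,dw.$$

Expand $h$ about $x$ to order $\ell$. The remainder contributes $O(b^{-s})$. Expanding the exponential to order $\ell$ and using the moments of $\varphi$, we see that $\int w^\alpha\varphi(w)e^{-25|w|^2/b}dw$ equals $1+O(b^{-\ell-1})$ for $\alpha=0$ and $O(b^{-\ell-1})$ for $0<|\alpha|\le\ell$. Hence $|H-h|\le Cb^{-s}$.

For $|x|\ge4$ we have $h(x)=0$, and the decay of $\varphi$ gives $|H(x)|\le Cb^d(b|x|)^{-d-s-1}$. Thus for all real $x$,

$$|H(x)-h(x)|\le Cb^{-s}(1+|x|)^{-s-1}.$$

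Rescaling and summing over the dyadic radii, we obtain on $X$

$$|G(x)-f(x)|\le C\beta^{-s}\sum_j\frac{\rho_j}{(\rho_j+|x|)^{s+1}}\le C\beta^{-s}(\rho_0+|x|)^{-s}.$$

Since $\beta(\rho_0+|x|)\asymp\sqrt{mu}+m|x|$, this is the second part of (9). □
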